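# Reasoning about Four Oriented Points Is Not Possible in Constant Arithmetic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossakowski and Moratz showed that one register machine program checks entries of the $\mathcal{OPRA}_m$ composition table in constant time for all granularities $m$. Such an entry is a scenario on three oriented points. We prove that the result fails for four. With unit-cost addition, subtraction, multiplication and integer division, deciding the consistency of four-point scenarios for $m\le M$ takes $\Omega((\log\log M)^{1/3})$ steps in the worst case. If the number of divisions is bounded, as in the three-point algorithm, it takes $\Omega(\log\log M)$ steps. We match the second bound, for every fixed number of at least four points, in two settings: decision up to an angular tolerance $m^{-2}$, and exact decision at almost all prime granularities. We also show that four points need $\Theta(\log m)$ linear tests, even under the best encoding of the base relations.

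**Keywords:** Qualitative Spatial Reasoning, Granularity, Lower Bounds, Arithmetic Complexity

## 1 Introduction

A qualitative calculus replaces geometric computation by rules about relation symbols. If its granularity is adjustable, one would like the same rules to serve on every level, so that finer distinctions cost no additional reasoning steps.

The Oriented Point Algebra $\mathcal{OPRA}_m$ of Moratz [15] has this property for triples of objects. After a first correct composition algorithm by Frommberger et al. [7], Mossakowski and Moratz [16] reduced composition to two rules, one for complete turns and one for the angle sum of a triangle. Their test runs in constant time on a register machine with unit-cost arithmetic.

Triples do not determine whether a larger network is consistent [7]. The natural next step is therefore a similar test for quadruples. The known hardness results do not exclude one. Consistency is NP-hard [18] and complete for the existential theory of the reals [10], but these results let the number of variables grow. We know of no earlier lower bound in terms of the granularity for a fixed number of variables.

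We show that no constant-time test for quadruples exists on such a machine. For every fixed number $n\ge4$ of points and granularities $m\le M$, we obtain the following worst-case numbers of steps. The tasks are defined in Section 2.1.

| Task | Lower bound, any number of divisions | Lower bound, $O(1)$ divisions | Upper bound, $O(1)$ divisions |
|---|---|---|---|
| tolerance $m^{-\gamma}$, fixed $\gamma\ge2$ | $\Omega((\log\log M)^{1/3})$ | $\Omega(\log\log M)$ | $O(\log\log M)$ |
| exact, almost all primes $m$ | $\Omega((\log\log M)^{1/3})$ | $\Omega(\log\log M)$ | $O(\log\log M)$ |
| exact, all $m$ | $\Omega((\log\log M)^{1/3})$ | $\Omega(\log\log M)$ | $O(\log M)$ |

The last entry improves to $O(\log\log M)$ under a folklore conjecture on sums of roots of unity.

The lower bound uses highly divisible inputs, on which integer division behaves like polynomial division. This idea comes from Mansour, Schieber and Tiwari [12, 13] and from van den Dries and Moschovakis [5], who applied it to problems such as greatest common divisors and coprimeness. Our inputs must lie on opposite sides of a threshold fixed by the geometry, and we control this threshold with Baker's theory [1]. The upper bound uses the known technique of packing polynomials into integers (see [11]), together with a theorem of Habegger [8] for the prime granularities.

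In Section 2 we recall the calculus, construct a family of four-point scenarios with a transcendental threshold, and prove the lower and upper bounds. Section 3 turns to other kinds of rules: quantified ones, rules over other encodings, and rules with exponentiation.

## 2 Reasoning about a fixed number of oriented points

### 2.1 Scenarios and register machines

An *o-point* $A$ consists of a position $\mathbf p_A\in\mathbb R^2$ and an orientation $\phi_A$. We write $\varphi_{AB}$ for the direction from $\mathbf p_A$ to $\mathbf p_B$. Put $\delta=\pi/m$. An index $0\le i<4m$ denotes the following set of angles modulo $2\pi$:

$$[i]=\{i\delta/2\}\ \text{ for even } i,\qquad [i]=\;](i-1)\delta/2,\,(i+1)\delta/2[\ \text{ for odd } i.$$

There are two kinds of base relations:

- $A\,\angle_i^j\,B$ holds if $\mathbf p_A\ne\mathbf p_B$, $\varphi_{AB}-\phi_A\in[i]$ and $\varphi_{BA}-\phi_B\in[j]$.
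- $A\,\angle i\,B$ holds if $\mathbf p_A=\mathbf p_B$ and $\phi_B-\phi_A\in[i]$.

A *scenario* prescribes one base relation for each pair of variables. It is *consistent* if it has a solution in o-points. In an *$\eta$-solution*, positions are equal or distinct as prescribed, and each angle has distance at most $\eta$ from its prescribed set.

A *program* is a finite list of instructions acting on finitely many integer registers. In one step it can load a constant, add, subtract, multiply, jump according to the sign of a register, accept or reject. It can also perform a *division* $\lfloor a/b\rfloor$, with result $0$ if $b=0$. Its input is $m$ together with the kinds and indices of the relations. One program serves all $m$.

For a fixed number $n$ of variables we consider three tasks.

- The **exact task** is to accept the consistent scenarios and reject the others.
- The **tolerant task**, for a fixed integer $\gamma\ge2$, is to accept the consistent scenarios and reject those without an $m^{-\gamma}$-solution.
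- The **prime task** is the exact task for prime $m$ outside an exceptional set. This set may depend on the program, and it must have $O(\sqrt M)$ elements up to $M$.

Let $T(M)$ and $d(M)$ be the largest numbers of steps and of divisions on the inputs with $m\le M$ for which an answer is prescribed. For $n=3$, the algorithm of [16] solves the exact task with $T(M)=O(1)$.

### 2.2 Four o-points and a transcendental threshold

Let $t,y$ be positive integers with $t/2\le y\le3t/4$. At granularity $m=4t+1$, define the scenario $\mathcal S(t,y)$ by

$$A\,\angle_0^{2m}\,C,\qquad A\,\angle_4^{2m+4}\,B,\qquad A\,\angle_{4m-2t}^{2m-2t}\,D,$$
$$C\,\angle_{2m-1}^{4m-1}\,B,\qquad C\,\angle_{2m+2y}^{2y}\,D,\qquad D\,\angle_{4t}^{2m+4t}\,B.$$

If all four orientations are $0$, these relations say

$$\varphi_{AC}=0,\quad\varphi_{AB}=2\delta,\quad\varphi_{AD}=-t\delta,\quad\varphi_{CB}\in\;]\pi-\delta,\pi[,\quad\varphi_{CD}=\pi+y\delta,\quad\varphi_{DB}=2t\delta.\tag{1}$$

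Roughly speaking, the thin triangle $ACB$ confines $B$ to the first third of the segment $AC$. The point $D$ lies almost vertically below $B$, and $y$ determines its position. The resulting threshold for $y/t$ is

$$\theta=\frac4\pi\arctan\frac12=0.590\ldots$$

**Proposition 1.** *There is an integer $K$ such that the following holds for $t\ge K$.*

1. *If $y\le\theta t-K$, then $\mathcal S(t,y)$ is consistent.*
2. *If $y\ge\theta t+K$, then $\mathcal S(t,y)$ has no $m^{-2}$-solution.*

*Proof.* Consider positions $\mathbf p_A=(0,0)$ and $\mathbf p_C=(1,0)$, with $B$ above and $D$ below the horizontal axis. Let $\alpha,\beta$ be the angles of the triangle $ACB$ at $A,C$, and let $\alpha',\beta'$ be those of $ACD$. Suppose that

$$\alpha=O(1/m),\quad\alpha'=\frac\pi4+O(1/m),\quad\beta'=\frac{\pi y}{4t}+O(1/m),\quad\varphi_{DB}=\frac\pi2+O(1/m).\tag{2}$$

The abscissa of $D$ satisfies $x_D/(1-x_D)=\tan\beta'/\tan\alpha'$. For large $m$ it therefore lies in $[1/4,1/2]$, and the ordinate of $D$ is bounded. Since $B$ is the intersection of an almost vertical line through $D$ with an almost horizontal line through $A$, we have $x_B=x_D+O(1/m)$. Hence

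$$\frac{\tan\beta}{\tan\alpha}=\frac{x_B}{1-x_B}=\tan\frac{\pi y}{4t}+O(1/m).\tag{3}$$

The function $r\mapsto\tan(\pi r/4)$ has value $1/2$ at $\theta$ and derivative at least $\pi/4$. So $\tan(\pi y/4t)$ is at most $1/2-K/m$ in the first case and at least $1/2+K/m$ in the second. The implied constants below do not depend on $K$.

Case 1. Take all orientations to be $0$. Construct $D$ and then $B$ from the five exact directions in (1). Then (2) holds with $\alpha=2\delta$. Since $\tan\delta/\tan2\delta=1/2+O(m^{-2})$, equation (3) gives $0<\beta<\delta$ for large $K$. This is the remaining condition in (1).

Case 2. Suppose there is an $\eta$-solution with $\eta=m^{-2}$. Move $A$ and $C$ to $(0,0)$ and $(1,0)$ by an orientation-preserving similarity. Then $|\phi_A|\le\eta$. The three relations involving $A$ have even indices that differ by $2m$, so each orientation is within $2\eta$ of $\phi_A$. Thus (1) holds up to an error of $4\eta$ in each direction.

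This gives (2), as well as $\alpha\ge2\delta-4\eta$ and $\beta\le\delta+4\eta$. It follows that $\tan\beta/\tan\alpha\le1/2+O(1/m)$, which contradicts (3) for large $K$. $\square$

Next we need to know that polynomials cannot be too small at $\theta$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. The following estimate is a standard consequence of Baker's theory. Sharper ones are given by Waldschmidt [17].

**Proposition 2.** *There are constants $c,\kappa\ge1$ such that every nonzero $P\in\mathbb Z[r]$ with $\deg P\le\Delta$ and $\|P\|\le2^h$, where $\Delta,h\ge1$, satisfies*
$$|P(\theta)|\ge2^{-c\Delta^\kappa h}.$$

*Proof.* With principal logarithms, $\theta=\log\alpha_1/\log\alpha_2$ for $\alpha_1=(3+4\mathrm i)/5$ and $\alpha_2=\mathrm i$. The number $\alpha_1$ is not an algebraic integer, hence not a root of unity. So $\theta$ is irrational, and by the Gelfond–Schneider theorem it is transcendental.

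We use the following special case of [1, Theorem 1]. For fixed nonzero algebraic $\alpha_1,\alpha_2$ there is a constant $c_1$ with this property: if $\beta$ is algebraic of degree at most $\Delta$ and naive height at most $H$, where $H\ge4$, then $|\log\alpha_1-\beta\log\alpha_2|$ is either zero or at least $H^{-c_1\Delta^{c_1}}$.

Each root $\beta$ of $P$ has degree at most $\Delta$ and height at most $2^{\Delta+h}$, and it differs from $\theta$. The claim follows from $|P(\theta)|\ge\prod_\beta|\theta-\beta|$, with roots counted with multiplicity. $\square$

### 2.3 A lower bound for register machines

We now show that a short computation cannot tell the two sides of $\theta$ apart.

**Proposition 3.** *For every program with two inputs there is a constant $c$ with the following property. For all integers $T\ge1$ and $d\ge0$ there are positive integers $t_0,y_-,y_+$ with*
$$\log\log t_0\le cT(d+1)^2,\qquad t_0/2\le y_-\le\theta t_0-1,\qquad\theta t_0+1\le y_+\le3t_0/4,$$
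*such that for every integer $k\ge1$: if the program halts on $(kt_0,ky_-)$ within $T$ steps, at most $d$ of them divisions, then it gives the same answer on $(kt_0,ky_+)$.*

*Proof.* We run the program symbolically, bound the expressions that occur, and then substitute numbers.

*The symbolic run.* Let $r,t$ be indeterminates. The registers hold elements of $\mathbb Q(r)[t]$, and the input is $(t,rt)$. The *sign* of an element $f$ is the sign of $f(\theta,t)$ for all large real $t$. Because $\theta$ is transcendental, this is well defined, and for $f\neq0$ it is the sign at $\theta$ of the leading coefficient. Ring operations and jumps have their obvious meaning.

To divide $a$ by $b\ne0$, let $q$ be their quotient as polynomials in $t$, and let $q_0\in\mathbb Q(r)$ be its constant term. At $r=\theta$, the expression $a/b-(q-q_0)$ is a rational function of $t$ with limit $q_0(\theta)$. It is eventually monotone, so its floor is eventually a constant integer $e$, and $|e|\le|q_0(\theta)|+1$. We define the result of the division to be

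$$q^*=q-q_0+e.$$

At $r=\theta$ and for large $t$ we then have $q^*\le a/b<q^*+1$. This double inequality is determined by the signs of

$$b,\qquad a-q^*b,\qquad a-(q^*+1)b.$$

We call these three elements *guards*. Every element tested by a jump is also a guard. Division by the zero element gives $0$. We stop the run when it halts, after $T$ steps, or just before division number $d+1$, whichever comes first.

*Sizes.* Say that an element has size $(E,\Delta,h)$ if it is written as $F/G$, where $F\in\mathbb Z[r,t]$ and $0\ne G\in\mathbb Z[r]$ have degree at most $E$ in $t$, degree at most $\Delta$ in $r$, and norm at most $2^h$. The inputs and the constants of the program have size $(1,1,h_0)$ for some $h_0\ge1$. A ring operation on elements of size $(E,\Delta,h)$ gives size $(2E,2\Delta,3h)$.

For a division, write $a/b=U/V$ by cross-multiplication. Here $U,V\in\mathbb Z[r,t]$ have degrees at most $E$ in $t$ and $2\Delta$ in $r$, and norms at most $2^{2h}$. Let $\ell\in\mathbb Z[r]$ be the leading coefficient of $V$. Starting from $(Q,R)=(0,U)$, perform $E+1$ rounds of

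$$(Q,R)\ \longmapsto\ (\ell Q+X,\ \ell R-XV).$$

In each round, $X$ is the leading term of $R$ in $t$ divided by $t^{\deg_tV}$, or $X=0$ if $\deg_tR<\deg_tV$. After $j$ rounds, $\ell^jU=QV+R$. At the end $\deg_tR<\deg_tV$, so $q=Q/\ell^{E+1}$.

A round raises the degree in $r$ by at most $2\Delta$ and multiplies the larger of the two norms by at most $2^{2h+1}$. Hence $\deg_rQ\le6E\Delta$ and $\|Q\|\le2^{9Eh}$. Applying Proposition 2 to $\ell$ gives

$$|e|\le\|Q\|\,|\ell(\theta)|^{-E-1}+1\le2^{O(E\Delta^\kappa h)}.$$

Thus $q^*$ has size $(E,\,6E\Delta,\,c_2E\Delta^\kappa h)$ for an absolute constant $c_2$. Throughout the run we may therefore take

$$E=2^T,\qquad\Delta=2^T(6\cdot2^T)^d,\qquad h=h_0\,3^T(c_2E\Delta^\kappa)^d.$$

All three numbers are $2^{O(T(d+1)^2)}$. A guard needs at most three more ring operations.

Call $P\in\mathbb Z[r]$ *critical* if it is the denominator of a register content or guard, or the leading coefficient of the numerator of a nonzero guard. By the size bounds and Proposition 2, there is an integer $S\ge4$ with $\log S=O(T(d+1)^2)$ such that

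- all register contents and guards have size $(S,S,S)$, and
- every critical $P$ satisfies $|P(\theta)|\ge2^{-S}$.

*Substitution.* Put

$$N=2^{4S},\qquad r_-=\frac{\lfloor\theta N\rfloor-1}N,\qquad r_+=\frac{\lfloor\theta N\rfloor+2}N.$$

These two numbers lie in $[1/2,3/4]$, on opposite sides of $\theta$, at distances between $1/N$ and $2/N$ from it. A critical $P$ has $|P'|\le S2^S$ on $[0,1]$. So $P(r_\pm)$ has the sign of $P(\theta)$, and $|P(r_\pm)|\ge2^{-S-1}$. In the numerator of a guard, the absolute values at $r_\pm$ of the non-leading coefficients add up to at most $2^S$. Consequently, for $r=r_\pm$ and every $t\ge N$, the value of each guard has its symbolic sign.

Let $G$ range over the denominators of the at most $d$ results $q^*$, and put

$$t_0=N\prod_G|N^SG(r_-)|\cdot|N^SG(r_+)|,\qquad y_\pm=r_\pm t_0.$$

Each factor $|N^SG(r_\pm)|$ is a positive integer of size at most $2^{4S^2+S}$. This gives the stated bounds on $t_0$ and $y_\pm$.

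At $r=r_\pm$, every coefficient of $q^*$ is a fraction whose denominator divides $t_0$, and the constant term is the integer $e$. So $q^*(r_\pm,kt_0)$ is an integer. By the signs of the guards, it is the floor of the corresponding value of $a/b$.

By induction on the steps, the runs on both inputs $(kt_0,ky_\pm)$ follow the symbolic run for as long as it lasts. If the first of them halts within the given bounds, then the symbolic run halts, and the second run gives the same answer. $\square$

**Theorem 4.** *Let $n\ge4$. For every program that solves the exact, the tolerant or the prime task there is $c>0$ such that*
$$T(M)\,(d(M)+1)^2\ \ge\ c\log\log M$$
*for all large $M$. In particular $T(M)=\Omega((\log\log M)^{1/3})$. If $d(M)$ is bounded, then $T(M)=\Omega(\log\log M)$.*

*Proof.* Prefix the program with a constant number of ring operations that turn $(t,y)$ into $\mathcal S(t,y)$. For $n>4$, let the further variables be copies of $A$. Apply Proposition 3 with $T=T(M)+O(1)$ and $d=d(M)$, and put $q=4Kt_0$.

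Suppose that the program has to be correct at some granularity $1<m\le M$ with $m\equiv1\pmod q$. Then $m=4kt_0+1$ with $k\ge K$. By Proposition 1, it must accept $\mathcal S(kt_0,ky_-)$ and reject $\mathcal S(kt_0,ky_+)$. This contradicts Proposition 3. For the exact and the tolerant task we conclude that $q\ge M$.

For the prime task we use Linnik's theorem in quantitative form [9, Corollary 18.8]. There are absolute constants $L\ge6$ and $c_3>0$ such that, for all sufficiently large $q$ and all $M\ge q^L$, at least $c_3M/(q^{3/2}\log M)$ primes up to $M$ are congruent to $1$ modulo $q$. We may assume that $q$ is sufficiently large by increasing $K$. If $q^L\le M$, there are at least $c_3M^{3/4}/\log M$ such primes, and for large $M$ they cannot all be exceptional. Hence $q>M^{1/L}$.

In each case $\log\log t_0\ge\log\log M-O(1)$, which gives the inequality. The bound with exponent $1/3$ follows from $d(M)\le T(M)$. $\square$

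### 2.4 An algorithm with a bounded number of divisions

For the upper bound we compute the boundary rays of the sectors numerically. The standard fast method for elementary functions, due to Brent [3], extracts a square root in each of its iterations. Our machine has no such instruction, so we proceed differently. We express the cosine through mean values of trigonometric polynomials that have short defining formulas.

Fractions are stored as unreduced pairs of integers, so field operations on them use no division instruction. Rounding a fraction to the nearest integer uses one.

The first ingredient extracts the constant term of a Laurent polynomial $f(z)=\sum c_jz^j$ with rational coefficients. Let $E,B$ be positive integers with $Ec_j\in\mathbb Z$ and $|c_j|\le B$ for all $j$. Put $Z=8EB$. The terms with $j<0$ contribute at most $1/7$ in absolute value to $Ef(Z)$. Therefore

$$X:=\operatorname{round}(Ef(Z))=\sum_{j\ge0}Ec_jZ^j,\qquad c_0=\frac{X-Z\operatorname{round}(X/Z)}E.$$

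We write $\operatorname{const}(f,E,B)$ for this computation. It needs one evaluation of $f$ and two divisions.

The second ingredient is the Newton–Schulz iteration $g(u)=(3u-u^3)/2$ for the sign function. Algorithm 1 combines the two. In it, $g^J$ is the $J$-fold iterate, and $J_0$ is an absolute constant fixed in the proof below.

> **Algorithm 1.** Approximating $\cos\pi x$ for a fraction $x\in[1/4,3/4]$, with precision parameter $L$
>
> $N=2^L,\qquad J=L+J_0,\qquad E_1=2^{4^J}$
>
> $s(z)=g^J\big(\tfrac12(z+z^{-1})\big)$
>
> $H(w)=\operatorname{const}\big(z\mapsto s(z)s(wz),\ E_1^2w^{4^J},\ E_1w^{4^J}\big)$
>
> $F(a/b)=\operatorname{const}\Big(w\mapsto\tfrac12(w+w^{-1})\big(1-(\tfrac12(1-H(w))-\tfrac ab)^2\big)^N,\ 2(2bE_1^2)^{2N},\ 1\Big)$
>
> return $F(x)/(2F(1/3))$

**Proposition 5.** *There is a program that, given a fraction $x\in[0,2]$ and an integer $p\ge1$, computes fractions within $2^{-2^p}$ of $\cos\pi x$ and $\sin\pi x$. It takes $O(p)$ steps, of which $O(1)$ are divisions.*

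*Proof.* We first analyse Algorithm 1 for $x\in[1/4,3/4]$ and $L\ge3$. Put $\omega=1/100$ and $\varepsilon=2^{-N}$.

*A square wave.* The map $g$ is odd and increasing on $[-1,1]$. For $0<u<1$ it satisfies $u<g(u)<1$ and $1-g(u)\le\frac32(1-u)^2$. Choose $J_0$ with $g^{J_0}(\sin\omega)\ge2/3$. From then on, the quantity $\frac32(1-u)$ is at most $1/2$, and each iteration replaces it by at most its square.

Hence $\sigma(\varphi)=s(e^{\mathrm i\varphi})=g^J(\cos\varphi)$ is within $\varepsilon$ of $\sigma_0(\varphi)=\operatorname{sign}\cos\varphi$ outside the two arcs of radius $\omega$ around $\pm\pi/2$. Moreover $|\sigma|\le1$, and $\sigma$ is odd about each of the points $\pm\pi/2$.

*A triangle wave.* Define

$$\Lambda(\psi)=\frac12-\frac1{4\pi}\int_0^{2\pi}\sigma(\varphi)\sigma(\varphi+\psi)\,d\varphi.$$

This is an even trigonometric polynomial with values in $[0,1]$. With $\sigma_0$ in place of $\sigma$, the right side would equal $\psi/\pi$ on $[0,\pi]$. We claim that

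$$|\Lambda(\psi)-\psi/\pi|\le\tfrac1{50}\ \text{ on }[0,\pi],\qquad|\Lambda(\psi)-\psi/\pi|\le\varepsilon\ \text{ on }\;]2\omega,\pi-2\omega[.\tag{4}$$

Let $\tilde\sigma$ equal $\sigma$ on the two arcs and $\sigma_0$ elsewhere. Replacing $\sigma$ by $\tilde\sigma$ changes $\Lambda$ by at most $\varepsilon$. The integrands for $\tilde\sigma$ and $\sigma_0$ differ only on four arcs of length $2\omega$. This causes a further error of at most $4\omega/\pi$, and the first bound follows.

If $2\omega<\psi<\pi-2\omega$, the four arcs are disjoint. On each of them, one factor of the integrand is constant and the other is odd about the centre. Both integrands thus have integral zero on each arc, which gives the second bound.

*The cosine.* Let $W(u)=(1-u^2)^N$ and

$$F_0(x)=\int_0^1\cos(\pi v)\,W(\Lambda(\pi v)-x)\,dv.$$

For $|v-x|>1/8$, (4) gives $1/10\le|\Lambda(\pi v)-x|\le1$, so the integrand has absolute value at most $e^{-N/100}$. For $|v-x|\le1/8$, we can replace $\Lambda(\pi v)$ by $v$ with an error of at most $2N\varepsilon$. Since $W$ is even, we obtain

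$$F_0(x)=I\cos\pi x+O(e^{-N/100}),\qquad I=\int_{-1/8}^{1/8}\cos(\pi u)W(u)\,du.$$

The range $|u|\le1/N$ alone shows that $I\ge1/N$. So for large $N$,

$$F_0(x)/(2F_0(1/3))=\cos\pi x+O(Ne^{-N/100}),$$

and $L=p+O(1)$ gives the required precision.

*Exact evaluation.* We check that $F=F_0$. The Laurent polynomial $s(z)=\sum s_jz^j$ has exponents $|j|\le3^J$. Its coefficients have absolute value at most $1$, since $|s|\le1$ on the unit circle. An application of $g$ turns a common denominator $2^e$ into $2^{3e+1}$, so $E_1$ is a common denominator of the $s_j$.

For a positive integer $w$, the coefficients of $s(z)s(wz)$ therefore have the common denominator $E_1^2w^{4^J}$. Their absolute values are at most $(2\cdot3^J+1)w^{3^J}\le E_1w^{4^J}$. So the inner call is valid, and it evaluates the Laurent polynomial $H(w)=\sum s_{-j}s_jw^j$.

On the unit circle we have $\frac12(1-H(e^{\mathrm i\psi}))=\Lambda(\psi)$. Hence the Laurent polynomial in the outer call is bounded by $1$ on the circle, and its constant term is $F_0(a/b)$. Its coefficients have the common denominator $2(2bE_1^2)^{2N}$, so the outer call is valid too.

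All powers are obtained by $O(L)$ squarings, and an evaluation of $s$ takes $O(L)$ steps. Algorithm 1 thus takes $O(L)$ steps, eight of which are divisions.

*Other arguments.* For $x\in[0,2]$ put $x'=x/8$. Algorithm 1 approximates $\sin\pi x'=\cos\pi(\frac12-x')$, and likewise $\sin(\pi x'/2)$. From the latter we get $\cos\pi x'=1-2\sin^2(\pi x'/2)$. Three squarings of $e^{\mathrm i\pi x'}$ give $e^{\mathrm i\pi x}$, and the error grows only by a constant factor. $\square$

For exact decisions we must know how much precision suffices. We use the following theorem of Habegger [8, Theorem 7]. For $\epsilon>0$, $k\ge1$ and nonzero $a_0,\dots,a_k\in\mathbb C$, there are $c\ge1$ and $\lambda>0$ such that, for all $M\geq1$, at most $cM^\epsilon$ primes $m\le M$ admit $m$-th roots of unity $\zeta_1,\dots,\zeta_k$ with

$$0<|a_0+a_1\zeta_1+\dots+a_k\zeta_k|<c^{-1}m^{-\lambda}.$$

The same paper states a folklore conjecture related to a question of Myerson, which we call the *roots of unity conjecture*. It says that for each $k$ there are $c,\lambda>0$ such that, for all $N$, every nonzero sum of $k$ $N$-th roots of unity has absolute value at least $cN^{-\lambda}$.

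**Theorem 6.** *For every fixed $n$ there are programs with $d(M)=O(1)$ that solve*

1. *the tolerant task in $O(\log\log M)$ steps,*
2. *the prime task in $O(\log\log M)$ steps, and*
3. *the exact task in $O(\log M)$ steps, or in $O(\log\log M)$ steps if the roots of unity conjecture holds.*

*Proof.* The case $m=1$ is handled by a table, so let $m\ge2$. The *type* of a scenario consists of the kinds of its relations and the parities of its indices. The number of types depends only on $n$, and the type is found in $O(1)$ steps.

Represent positions by complex numbers and orientations by unit complex numbers $o_A$. Each constraint concerns a number $(\mathbf p_B-\mathbf p_A)\overline{o_A}$ or $o_B\overline{o_A}$. It requires this number to lie on a given ray, or strictly to the left of one ray and strictly to the right of another. For each type, consistency is therefore expressed by a first-order formula $\Phi(\mathbf u)$ over the ordered field of reals. Its parameters $\mathbf u$ are the unit vectors of the rays, and $\Phi$ does not depend on $m$.

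Case 1. Let $\rho=m^{-\gamma}/4$. By repeated squaring, find $p=\log_2\log_2m+O(1)$ with $2^{-2^p}\le\rho/2$. Use Proposition 5 to compute vectors $\tilde{\mathbf u}$, each within $\rho$ of the true one. Accept if and only if there are unit vectors $\mathbf u'$, each within $\rho$ of the corresponding computed vector, that satisfy $\Phi(\mathbf u')$.

By Tarski's quantifier elimination, this condition is a fixed Boolean combination of polynomial inequalities in $\tilde{\mathbf u}$ and $\rho$. It can be evaluated in $O(1)$ steps without divisions.

Consistent scenarios are accepted, since the true vectors are witnesses. Conversely, any witnesses differ from the true rays by angles of at most $\pi\rho\le m^{-\gamma}$, and the perturbed open sectors have widths strictly between $0$ and $\pi$. An accepted scenario thus has an $m^{-\gamma}$-solution.

Cases 2 and 3. Apply quantifier elimination to $\Phi$ itself. It remains to find the signs of finitely many fixed integer polynomials at the coordinates of $\mathbf u$. Suppose that all nonzero values $V$ of these polynomials satisfy $|V|\ge\mu$. Then an approximation within $\mu/3$ determines the sign of $V$, including the case $V=0$. By Proposition 5, this takes $O(\log\log(1/\mu))$ steps.

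Let $\zeta=e^{\mathrm i\pi/m}$. There are integers $e,k$, depending only on $n$, such that each $2^eV$ is a sum of at most $k$ terms $\mathrm i^a\zeta^b$. These terms are $4m$-th roots of unity. If $V\ne0$, the product of the at most $4m$ conjugates of $2^eV$ is a nonzero integer, so $|2^eV|\ge k^{-4m}$. This gives $O(\log m)$ steps. Under the conjecture we can take $\mu=m^{-O(1)}$ instead.

If $m$ is an odd prime, each term is an $m$-th root of unity times an element of $\{\pm1,\pm\mathrm i\}$. A single term has absolute value $1$. For longer sums, divide by the first root of unity and apply Habegger's theorem with $\epsilon=1/2$ to each of the finitely many tuples of coefficients. This gives $\mu=m^{-O(1)}$ outside a set of primes with $O(\sqrt M)$ elements up to $M$. $\square$

Together, Theorems 4 and 6 determine the run time in two of the three settings.

**Corollary 7.** *For every fixed $n\ge4$, the optimal run time among programs with a bounded number of divisions is $\Theta(\log\log M)$, both for the tolerant task and for the prime task.*

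Algorithm 1 works with very long integers and is not meant for implementation. Its purpose is to show that the lower bound for these two tasks cannot be raised in the bounded-division model.

## 3 Other kinds of reasoning rules

The rules of [16] are first stated with existential quantifiers over auxiliary indices. One might hope to handle four o-points with more auxiliary indices and more alternations of quantifiers. On arguments bounded by a fixed multiple of $m$, however, the predicates $\mathit{turn}_m$, $\mathit{sign}_m$ and $\mathit{triangle}_m$ of [16] are definable from addition and order, with $m$ as a variable. All rules built from them in this way are excluded by the next statement.

**Corollary 8.** *No first-order formula over $(\mathbb Z,+,<)$, with $m$ and the twelve indices as free variables, defines consistency of four-point scenarios with distinct positions.*

*Proof.* By Presburger's quantifier elimination, such a formula is equivalent to a Boolean combination of linear inequalities and congruences with fixed moduli. A program evaluates this in constant time. This contradicts Propositions 1 and 3. $\square$

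A second possibility is to change the encoding. Each base relation could carry precomputed real numbers, such as logarithms of sines of its angles, in the hope that the rules become linear in these numbers.

Fix $m$. An *additive test* on a scenario $(R_e)$, where $e$ ranges over the pairs of variables, is a condition

$$\sum_ef_e(R_e)\ge0$$

with arbitrary real-valued functions $f_e$ on the base relations. This includes every linear inequality in every encoding of the individual relations. We consider decision trees of such tests, and the tree may depend on $m$ in any way. For three variables, constant depth suffices, because the algorithm of [16] amounts to a bounded number of tests of kinds, parities and linear inequalities in the indices.

For four variables we use an incidence argument. The following count is a version of the halving argument of Basit et al. [2]. Related lower bounds for communication protocols are due to Chattopadhyay, Lovett and Vinyals [4].

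**Proposition 9.** *Consider a bipartite graph on at most $2^k$ vertices with no cycle of length four. Suppose its edges are exactly the pairs $(x,y)$ that satisfy $s$ given conditions, each of the form $f(x)<g(y)$ or $f(x)\le g(y)$. Then it has at most $8^s2^{5k/4}$ edges.*

*Proof.* We use induction on $s+k$. For $k=0$ there are no edges. For $s=0$ the graph is complete bipartite, so it is a star or has no edges.

Otherwise, order the vertices so that the last condition holds exactly when $x$ precedes $y$. Cut the order into two parts of at most $2^{k-1}$ vertices each. An edge between the parts has $x$ in the first and $y$ in the second. On such pairs the last condition always holds and can be dropped. So the number of edges is at most

$$2\cdot8^s2^{5(k-1)/4}+8^{s-1}2^{5k/4}=(2^{-1/4}+\tfrac18)\,8^s2^{5k/4}<8^s2^{5k/4}.\qquad\square$$

**Theorem 10.** *The least depth of a tree of additive tests that decides consistency of four-point $\mathcal{OPRA}_m$ scenarios is $\Theta(\log m)$.*

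*Proof.* For the upper bound, identify each of the six relations by binary search.

For the lower bound we use the grid of Elekes [6]. Let $N=\lfloor c\sqrt m\rfloor$ for a small constant $c>0$. Take the points and lines

$$P_{ij}=\Big(\frac j{N^2},\,1+\frac iN\Big),\qquad\ell_{ab}:\ x=\frac aN(y-1)+\frac b{N^2},$$

where $1\le i,a\le N$, $1\le j\le2N^2$ and $1\le b\le N^2$. Incidence means $j=ai+b$. The incidence graph has $3N^3$ vertices, $N^4$ edges and no cycle of length four. A point that is not on a line has horizontal distance at least $N^{-2}$ from it.

To a point $P$ and a line $\ell$ we associate a scenario. Place $A$ at $(0,0)$, $C$ at $(1,0)$, $B$ at $P$, and $D$ at the point of $\ell$ with ordinate $-1$, all with orientation $0$. Read off all relations except the one between $D$ and $B$. For that pair, use the relation that would hold if $B$ lay on $\ell$ above $D$. If $P\in\ell$, the scenario is consistent by construction.

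Conversely, take a solution, normalized so that $A$ and $C$ have the positions above. Then $\phi_A=0$. The relations with $A$ force every orientation to be within $2\delta$ of $0$. So each of the six directions is within $3\delta$ of the direction from which its relation was read.

The intended positions of $B$ and $D$ lie in fixed compact sets that avoid the line $AC$. Their directions from $A$ and $C$ therefore determine them up to $O(1/m)$. The direction from $D$ to $B$ now shows that $P$ has horizontal distance $O(1/m)$ from $\ell$. For small $c$, this forces $P\in\ell$.

Each of the six relations depends only on $P$ or only on $\ell$. Hence each outcome of an additive test is a condition as in Proposition 9. A correct tree of depth $T$ has at most $2^T$ accepting leaves, and the pairs that reach one such leaf form a subgraph of the incidence graph. It follows that

$$N^4\le2^T8^T(6N^3)^{5/4},$$

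and so $T=\Omega(\log m)$. $\square$

Finally, some restriction on the instruction set is necessary in Theorem 4. By Theorem 6, consistency for fixed $n$ is a Kalmár elementary predicate. Mazzanti [14] showed that every Kalmár elementary function is given by a fixed term in addition, truncated subtraction, multiplication, integer division and $x\mapsto2^x$. With a unit-cost instruction for $2^x$, constant time is therefore possible for every fixed $n$.

## 4 Summary and Conclusion

On a register machine with the four arithmetic operations, three is the largest number of o-points for which $\mathcal{OPRA}_m$ consistency can be decided in time independent of the granularity. Four o-points already compare a ratio of indices with a transcendental number. With a bounded number of divisions, the cost for any fixed $n\ge4$ is $\Theta(\log\log M)$, both with tolerance $m^{-\gamma}$ and exactly at almost all primes. With additive tests, four o-points cost $\Theta(\log m)$.

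Two gaps remain. If divisions are unrestricted, the complexity of the tolerant and prime tasks lies between $(\log\log M)^{1/3}$ and $\log\log M$. For exact decision at every granularity, our lower bounds are unconditional, but the upper bound $O(\log\log M)$ depends on the roots of unity conjecture.
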